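# A one-inequality proof of the stability theorem for EWA learning in symmetric 2 × 2 games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does Experience-Weighted Attraction (EWA) learning have stable fixed points in symmetric $2\times2$ games? Pangallo, Sanders, Galla and Farmer answer this by linearizing the dynamics and estimating the eigenvalues in several limiting regimes. We deduce their whole stability theorem from one inequality for the chords of $\tanh$, which shows that each round of learning brings the players closer to the fixed point. The proof uses no Jacobian and no approximation of the fixed points. It covers the bifurcation threshold, where linearization is inconclusive, and it replaces the limiting regimes by explicit parameter ranges. We also prove that every symmetric game has a stable fixed point when memory loss is positive, as their numerical results suggested.

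**Key Words:** EWA Learning, Stability, Pitchfork Bifurcation, Lyapunov Function.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

In this paper we consider two players who repeatedly play a $2\times2$ game and adjust their mixed strategies by the EWA rule of Camerer and Ho (1999). We ask which fixed points of this process are stable.

Pangallo, Sanders, Galla and Farmer (2022), henceforth PSGF, state three formal results. Their Proposition 1 classifies the games, and their Proposition 2 treats pure-strategy fixed points. Their Proposition 3, which we take as the main theorem, treats mixed-strategy fixed points in symmetric games. It describes three situations: a stable central fixed point, a pitchfork bifurcation that creates two stable lateral fixed points, and a unique stable fixed point when one action is strongly dominant.

We show that stability has the same cause in all three situations. In log-odds coordinates, each player moves towards a response $p\tanh w+q$ to the opponent's position $w$. If $(s,s)$ is a fixed point and

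$$|p|\,\frac{\tanh s}{s}\le 1,$$

then concavity of $\tanh$ forces the larger of the two players' distances from $s$ to decrease. The condition can be checked without solving for $s$. At the center it reads $|p|\le1$. At a lateral fixed point it is the fixed point equation itself. Under strong dominance it holds because $|s|>|p|$.

Sections 2 and 3 define the games and the learning rule, and Section 4 compares the argument with earlier ones. Section 5 changes coordinates. Section 6 states the stability results and Section 7 extends them. Section 8 concludes. The proofs are in the appendices, with the main one in Appendix B. We reprove all three propositions of PSGF, keep their numbering, and assume none of their results.

## 2 Classes of 2 × 2 games

The players, Row and Column, have the payoff bi-matrix

$$\begin{pmatrix} a,e & b,g\\ c,f & d,h\end{pmatrix}$$

and choose their first actions with probabilities $x$ and $y$. Following PSGF, we set

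$$A=\tfrac14(a+d-b-c),\qquad B=\tfrac14(a+b-c-d),$$
$$C=\tfrac14(e+h-f-g),\qquad D=\tfrac14(e+f-g-h).$$

The expected advantages of the first action over the second are

$$\Delta^R(y)=2[A(2y-1)+B],\qquad \Delta^C(x)=2[C(2x-1)+D].$$

A symmetric game has $A=C$ and $B=D$. A game is *generic* if $a\ne c$, $b\ne d$, $e\ne g$ and $f\ne h$.

In a *coordination* game, each player's best reply is to match the opponent's action. In an *anticoordination* game, each player's best reply is to mismatch. In a *cyclic* game, one player matches and the other mismatches. A game is *dominance-solvable* if some player has a strictly dominant action.

**Proposition 1.** *A generic game is dominance-solvable if $|B|>|A|$ or $|D|>|C|$. Otherwise it is a coordination game if $A,C>0$, an anticoordination game if $A,C<0$, and cyclic if $AC<0$.*

Indeed, $a-c=2(A+B)$ and $d-b=2(A-B)$. These differences have opposite signs if $|B|>|A|$, and both have the sign of $A$ if $|B|<|A|$. The same holds for $e-g=2(C+D)$ and $h-f=2(C-D)$.

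## 3 Experience-Weighted Attraction learning

We work in the baseline scenario of PSGF. Learning is deterministic, forgone payoffs receive full weight, and experience does not accumulate ($\delta=\kappa=1$ in their notation). The remaining parameters are the memory loss $\alpha\in[0,1]$ and the intensity of choice $\beta>0$. One round takes $(x,y)$ to $(x',y')$, where

$$x'=\frac{x^{1-\alpha}\exp(\beta\Delta^R(y))}{x^{1-\alpha}\exp(\beta\Delta^R(y))+(1-x)^{1-\alpha}},\qquad
y'=\frac{y^{1-\alpha}\exp(\beta\Delta^C(x))}{y^{1-\alpha}\exp(\beta\Delta^C(x))+(1-y)^{1-\alpha}}.\tag{1}$$

We read $0^{1-\alpha}$ as $0$ even when $\alpha=1$. This convention is needed for pure profiles to be fixed points at $\alpha=1$, and it does not affect interior orbits.

A fixed point is *Lyapunov stable* if, for each neighborhood of it, all orbits starting sufficiently close to it stay in that neighborhood. We call it *stable* if, in addition, all nearby orbits converge to it. We call it *unstable* if it is not Lyapunov stable.

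## 4 Overview

PSGF compute the Jacobian and obtain a stability condition that involves the unknown position of the fixed point. They approximate that position by a third-order expansion just above the bifurcation, and by saturation of $\tanh$ for large payoffs. They then check the condition in each limit and explore intermediate values numerically. At the threshold, which their statement includes, one eigenvalue equals $1$ and the linear test does not decide stability.

The closest other work is in continuous time. Kianercy and Galstyan (2012) study Boltzmann Q-learning, which has the same fixed point equations, through tangency conditions and eigenvalues. Dumett and Cominetti (2018) count the rest points of a related traffic model by a second-derivative computation and apply the Routh–Hurwitz criterion. Gavin, Cao and Paarporn (2024) treat one-population logit dynamics with the $r$-Lambert function. Guo (2023) applies the theory of cooperative systems to continuous-time EWA. Stability in continuous time does not by itself imply stability of the map (1).

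The linearized proof can be shortened by a standard observation from the mean-field Ising model: a positive solution of $s=p\tanh s$ satisfies $p/\cosh^2s=2s/\sinh 2s<1$. That route still needs the eigenvalues, the theorems on linearized stability and instability, a nonlinear argument at the threshold, and a separate estimate under dominance. In our proof, one elementary lemma does all of this.

The ingredients of the lemma are classical. Using the decrease of $\phi(w)/w$ to control the iterates of a concave map $\phi$ is the method of Krasnosel'skii (1964). The scalar $\tanh$ equation and its stable roots are familiar in economics from Brock and Durlauf (2001). Passing from a decreasing distance to convergence is the usual Lyapunov argument, which we write out. Our contribution is to observe that a single chord condition covers every case of the two-player theorem.

## 5 Preliminary steps

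On the interior of the strategy space we use the coordinates of PSGF,

$$u=\tfrac12\ln\frac{x}{1-x},\qquad v=\tfrac12\ln\frac{y}{1-y}.$$

Since $2x-1=\tanh u$ and $2y-1=\tanh v$, taking log-odds in (1) gives

$$u'=(1-\alpha)u+\beta(A\tanh v+B),\qquad v'=(1-\alpha)v+\beta(C\tanh u+D).\tag{2}$$

For a symmetric game with $\alpha>0$, put

$$p=\frac{\beta A}{\alpha},\qquad q=\frac{\beta B}{\alpha},\qquad \phi(w)=p\tanh w+q.$$

Then (2) is the map

$$T(u,v)=(1-\alpha)\,(u,v)+\alpha\,(\phi(v),\phi(u)),\tag{3}$$

whose fixed points are the solutions of $u=\phi(v)$, $v=\phi(u)$.

Finally, let

$$\sigma(s)=\frac{\tanh s}{s},\qquad \sigma(0)=1.$$

This is the slope of the chord of $\tanh$ from $0$ to $s$. It is even and continuous. On $[0,\infty)$ it decreases strictly from $1$ towards $0$, because $\tanh$ is strictly concave and bounded there.

## 6 Baseline scenario

### 6.1 Pure-strategy fixed points

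Memory loss keeps the log-odds bounded in the long run, and so drives the players away from pure strategies. Without memory loss, the odds of a deviation grow or shrink according to whether the deviation pays.

**Proposition 2.** *In a generic game, the four pure profiles are fixed points of (1). If $\alpha>0$, all four are unstable. If $\alpha=0$, those that are Nash equilibria are stable and the others are unstable.*

We prove this in Appendix A.

### 6.2 Mixed-strategy fixed points in symmetric games

We now state the main theorem. Fixed points are counted in the interior of the strategy space and written in the coordinates $(u,v)$.

**Proposition 3.** *Consider a symmetric game, and let $0<\alpha\le1$.*

*(i) If $B=0$ and $\frac\beta\alpha|A|\le1$, the center $(0,0)$ is the only fixed point, and it is stable.*

*(ii) If $B=0$ and $\frac\beta\alpha|A|>1$, the center is unstable and there are exactly two other fixed points, both stable. They are $\pm(s,s)$ if $A>0$ and $\pm(s,-s)$ if $A<0$, where $s>0$ is determined by*

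$$s\coth s=\frac\beta\alpha|A|.\tag{4}$$

*They branch from the center in a supercritical pitchfork bifurcation at $\frac\beta\alpha|A|=1$.*

*(iii) If $B\ne0$ and $|B|\ge2|A|$, there is exactly one fixed point, and it is stable.*

We prove this in Appendix B.

PSGF state (ii) in the limits $\frac\beta\alpha|A|\to1^+$ and $\frac\beta\alpha|A|\to\infty$. They state (iii) for $\frac\beta\alpha|B|\to\infty$, with $B$ much larger than $A$ in magnitude. Proposition 3 contains all of these cases. A remark after the proof shows that, in their limit, the factor $2$ in (iii) can be replaced by any constant greater than $1$.

## 7 Extensions

### 7.1 Arbitrary payoffs

The numerical results of PSGF suggest that every symmetric game has a stable fixed point. This is true, and the game need not be symmetric as long as $A$ and $C$ have the same sign.

**Proposition 4.** *Let $0<\alpha\le1$, and suppose that $AC>0$ or $A=C=0$. Then (2) has a stable fixed point. If (2) has only one fixed point, every orbit of (2) converges to it.*

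We prove this in Appendix C, independently of Proposition 3. In particular, in cases (i) and (iii), learning converges from every interior initial condition.

### 7.2 Dominance by a small margin

The hypothesis of Proposition 3(iii) cannot be weakened to $|B|>|A|$ for all learning parameters. Take

$$p=-5\ln\tfrac32,\qquad q=\ln2+4\ln\tfrac32.$$

Then $q-|p|=\ln\frac43>0$, so both players have a strictly dominant action. However, $\tanh(\ln2)=\frac35$ and $\tanh(\ln3)=\frac45$, which gives $\phi(\ln2)=\ln3$ and $\phi(\ln3)=\ln2$. Hence $(\ln2,\ln3)$ and $(\ln3,\ln2)$ are both fixed points.

This example also qualifies the statement of Kianercy and Galstyan (2012) that, at equal exploration rates, a game with one Nash equilibrium has only one rest point.

## 8 Conclusion

The central, lateral and dominant fixed points in the theorem of PSGF all satisfy $|p|\sigma(s)\le1$. This condition makes the distance to the fixed point a Lyapunov function. The same argument gives instability of the center after the bifurcation and uniqueness under strong dominance, so the theorem follows on explicit parameter ranges without linearization.

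## Appendix A. Proof of Proposition 2

Substitution in (1) shows that pure profiles are fixed.

If $\alpha>0$, then (2) gives $|u'|\le(1-\alpha)|u|+\beta(|A|+|B|)$. Every interior orbit therefore satisfies

$$\limsup_{t\to\infty}|u(t)|\le\frac\beta\alpha(|A|+|B|).\tag{5}$$

The bound does not depend on the orbit, and pure profiles correspond to $|u|=\infty$. So each pure profile has a neighborhood that every interior orbit eventually leaves, and it is unstable.

If $\alpha=0$, relabel the actions so that the profile is $x=y=1$. In the local coordinates $\xi=(1-x)/x$ and $\eta=(1-y)/y$, Eq. (1) reads

$$\xi'=\xi\exp(-\beta\Delta^R(y)),\qquad \eta'=\eta\exp(-\beta\Delta^C(x)).$$

At the profile, $\Delta^R=a-c$ and $\Delta^C=e-g$, both nonzero. If it is a Nash equilibrium, both are positive. Both multipliers are then at most some $\theta<1$ on a small square $0\le\xi,\eta\le\varepsilon$, which gives stability. Otherwise one multiplier is at least some $\theta>1$ on such a square. Every interior orbit then leaves the square, which gives instability. ∎

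## Appendix B. Proof of Proposition 3

**Lemma B.1.** *Suppose that $s\ge0$, $\phi(s)=s$ and $|p|\sigma(s)\le1$. Let $I=(0,\infty)$ if $s>0$, and $I=\mathbb R$ if $s=0$. Then $(s,s)$ is stable and is the only fixed point of $T$ in $I^2$. It attracts every orbit that starts in a square $[s-r,s+r]^2\subset I^2$.*

*Proof.* For $w\in I$ with $w\ne s$,

$$|\tanh w-\tanh s|<\sigma(s)\,|w-s|.\tag{6}$$

If $s=0$, this is $|\tanh w|<|w|$. If $s>0$, it holds because $\tanh$ increases and $\sigma$ decreases, so that $\tanh w$ lies strictly between $\tanh s=\sigma(s)s$ and $\sigma(s)w$. Since $|p|\le1/\sigma(s)$, we obtain

$$|\phi(w)-s|<|w-s|.\tag{7}$$

Let $V(u,v)=\max\{|u-s|,|v-s|\}$. By (3) and (7), every $z=(u,v)\in I^2$ other than $(s,s)$ satisfies

$$V(Tz)\le(1-\alpha)V(z)+\alpha\max\{|\phi(u)-s|,|\phi(v)-s|\}<V(z).\tag{8}$$

Thus $I^2$ contains no other fixed point. Each square $\{V\le r\}\subset I^2$ is mapped into itself, which gives Lyapunov stability. Along an orbit in such a square, $V$ decreases to a limit $\ell$. The orbit has a limit point $z$ in the square, and continuity gives $V(Tz)=\ell=V(z)$. By (8), $z=(s,s)$, so $\ell=0$. ∎

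**The fixed points for $B=0$.** Here $q=0$. Replacing $v$ by $-v$ changes the sign of $p$ in (3), so we may assume $p\ge0$. Then $\phi$ is nondecreasing. A fixed point with $u>v$ would give $v=\phi(u)\ge\phi(v)=u$, and $u<v$ is excluded in the same way. So the fixed points are the points $(s,s)$ with $s=p\tanh s$, that is, with

$$s=0\qquad\text{or}\qquad p\,\sigma(s)=1.\tag{9}$$

**Claim (i).** If $p\le1$, the only solution of (9) is $s=0$. The lemma applies because $p\sigma(0)=p\le1$.

**Claim (ii).** If $p>1$, then (9) has exactly two nonzero solutions $\pm s$, with $s>0$ given by (4). The lemma applies because $p\sigma(s)=1$. Hence $(s,s)$ is stable, and so is $(-s,-s)$ because $T$ is odd.

For every $\varepsilon\in(0,s)$, the lemma also shows that the orbit of $(\varepsilon,\varepsilon)$ converges to $(s,s)$. Hence the center is unstable.

The lateral fixed points lie on the smooth curve $p=s\coth s=1+s^2/3+O(s^4)$, which meets the central branch at $p=1$. Two symmetric stable branches therefore leave the center on the side where it is unstable. This is a supercritical pitchfork.

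**Claim (iii).** Replacing $(u,v)$ by $(-u,-v)$ changes the sign of $q$, so we may assume $q>0$ and $q\ge2|p|$. Then $\phi(w)>|p|$ for all $w$. Being bounded and continuous, $\phi$ has a fixed point $s$, and $s>|p|$. The lemma applies because $|p|\sigma(s)\le|p|/s<1$, so $(s,s)$ is stable. The coordinates of any fixed point of $T$ are values of $\phi$ and hence positive, so the lemma also gives uniqueness. ∎

**Remark.** After (7), the proof of the lemma uses only that $I$ is an open interval containing $s$. Suppose that $q>|p|>0$, and take $I=(q-|p|,\infty)$, which contains all values of $\phi$. By the mean value theorem, (7) holds on $I$ whenever $|p|\le\cosh^2(q-|p|)$. For any fixed $k>1$, this condition is satisfied if $q\ge k|p|$ and $q$ is large enough. So the conclusion of (iii) also holds when $|B|\ge k|A|$ and $\frac\beta\alpha|B|$ is sufficiently large.

## Appendix C. Proof of Proposition 4

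We use invariant rectangles, as Liz and Ruiz-Herrera (2013) do for neural networks, together with the squeezing argument for strategic complements of Milgrom and Roberts (1990).

If $A=C=0$, the map (2) is an affine contraction and the claims follow. Otherwise, replacing $v$ by $-v$ if necessary, we may assume $A,C>0$. The functions

$$\phi^R(v)=\tfrac\beta\alpha(A\tanh v+B),\qquad \phi^C(u)=\tfrac\beta\alpha(C\tanh u+D),\qquad \Psi=\phi^R\circ\phi^C$$

are then bounded, analytic and strictly increasing. The fixed points of (2) are the points $(u,\phi^C(u))$ with $\Psi(u)=u$.

The analytic function $\Psi(u)-u$ is positive far to the left and negative far to the right. It therefore has finitely many zeros, and at one of them, $u^\star$, it passes from positive to negative. Put $v^\star=\phi^C(u^\star)$. Choose $l<u^\star<r$ so that $[l,r]$ contains no other zero, and let

$$K=[l,r]\times[\phi^C(l),\phi^C(r)].$$

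Since $l<\Psi(l)<\Psi(r)<r$, the point $(\phi^R(v),\phi^C(u))$ lies in $K$ whenever $(u,v)$ does. The update (2) is a convex combination of these two points, so it maps $K$ into itself. Such rectangles form arbitrarily small neighborhoods of $(u^\star,v^\star)$, which gives Lyapunov stability.

For an orbit in $K$, let $\bar u=\limsup u(t)$ and $\bar v=\limsup v(t)$. Equation (2) gives $\bar u\le(1-\alpha)\bar u+\alpha\phi^R(\bar v)$, so $\bar u\le\phi^R(\bar v)$. Likewise $\bar v\le\phi^C(\bar u)$. Hence $\bar u\le\Psi(\bar u)$, which forces $\bar u\le u^\star$ and then $\bar v\le v^\star$. The same argument for lower limits gives $\liminf u(t)\ge u^\star$ and $\liminf v(t)\ge v^\star$. The orbit therefore converges to $(u^\star,v^\star)$.

If the fixed point is unique, then $\Psi(u)-u$ has the sign of $u^\star-u$ on the whole real line. All orbits are bounded, by (5) and its analogue for $v$, so the preceding paragraph applies to every orbit. ∎
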